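\documentclass[a4paper]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]
\newtheorem{problem}{Problem}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Determination of an acoustic source and an unknown scatterer from phaseless far-field data without reference sources}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
We consider an unknown real acoustic source that radiates in the presence of an unknown obstacle or penetrable medium. Only the modulus of the far-field pattern is measured, on an arc of directions and a band of frequencies. In two dimensions we prove that these data determine the phase, the shape and type of the scatterer, and the source outside the scatterer, up to a common translation and a sign. No reference source is added and no genericity is assumed. The scatterer may have several components, and the only geometric requirement is that the source outside it neither touches nor encloses it. The statement is false when there is no scatterer. In three dimensions we show that a known sound-soft or penetrable scatterer yields uniqueness, up to sign, for every real source with nonzero monopole moment.
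\end{abstract}

\section{Introduction}

Recovering a source from the waves that it emits is a basic task in acoustic and photoacoustic imaging. In a homogeneous background the multi-frequency far-field pattern is the Fourier transform of the source, and it can be inverted directly \cite{WGZL17}. In an unknown background the problem is nonlinear, even if the phase is measured. The sound speed and the source have been recovered together under structural assumptions in \cite{KL25, LU15}. Hu, Kian and Zhao \cite{HKZ19} determined an impenetrable obstacle and a source in three dimensions from time-domain data, and left the case of a penetrable scatterer open.

If only the modulus of the far field is available, then already in free space one faces the Fourier phase retrieval problem, whose ambiguities go well beyond translations \cite{GKR20}. The usual remedy is to add something known. Reference point sources were introduced for near-field data in \cite{ZGLL18}. For far-field data, Ji, Liu and Zhang \cite{JLZ18} proved uniqueness with a reference source from three intensity patterns, or two under a sign condition. Zhang, Guo, Sun and Wang \cite{ZGSW20} obtained a stable retrieval formula from two reference sources adapted to each direction and frequency. The technique has been extended to layered media \cite{CGZ24}, and to the joint recovery of an obstacle and point sources from near-field intensities \cite{ZWG22}. In scattering problems with controlled incident waves, a reference ball \cite{ZG18} or a known background potential \cite{HNS24, NS21} plays a similar role. A reference source, however, must be coherent with the unknown one, whose phase is the very quantity that cannot be measured.

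This leads us to ask whether the wave reflected by a nearby object, which is automatically coherent with the source, can replace the reference sources of \cite{ZGSW20}. In the plane the answer is yes, and the object does not even have to be known. Theorem \ref{thm:main} states that one intensity pattern, on any arc and any band, determines the phase, the shape and type of the scatterer, and the source outside it, up to the unavoidable translation and sign. To our knowledge, the recovery of the support of a general penetrable medium with contrast of one sign from one such unknown source is new even for phased data. In three dimensions we obtain a weaker result, Theorem \ref{thm:3d}, in which the scatterer is known. Both theorems concern uniqueness, and we claim no stability estimate.

The planar proof has three parts. First, continuing the data around the logarithmic branch point $k=0$ shows that the unknown phase factor maps infinitely many eigenfunctions of one far-field operator to eigenfunctions of the other. The relation between the sheets used here is a version for sources of known identities for the scattering matrix; see Christiansen and Hislop \cite{CH16}. Second, each of these eigenfunctions is shown to concentrate on a bounded number of Fourier modes, so that the phase factor is rational. This step starts from the coercivity behind Kirsch's factorization method \cite{KG08}, and is modelled on the Bernstein--Walsh inequality for polynomials \cite{Ran95}. Third, a compactness argument shows that the rational factor has no zeros.

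The paper is organized as follows. Section \ref{sec:model} describes the model and states the results. The phase factor is related to the far-field operator in section \ref{sec:factor}, and the eigenfunctions are analyzed in section \ref{sec:local}. Sections \ref{sec:2d} and \ref{sec:3d} prove uniqueness in two and three dimensions. Section \ref{sec:examples} illustrates the hypotheses by examples.

\section{The model problem and the uniqueness results}\label{sec:model}

Let $D\subset\R^m$, $m=2,3$, be a bounded open set of class $C^\infty$ whose exterior $E=\R^m\setminus\overline D$ is connected. The set $D$ may be disconnected or empty. A \emph{scatterer} occupying $D$ is of one of three types:
\begin{itemize}
\item a sound-soft obstacle, with $u=0$ on $\partial D$;
\item a sound-hard obstacle, with $\partial_\nu u=0$ on $\partial D$, where $\nu$ is the outer normal of $D$;
\item a penetrable medium with real contrast $q\in L^\infty(\R^m)$, where $q=0$ in $E$ and, for some $q_0>0$, we have $1+q\ge q_0$ and either $q\ge q_0$ in $D$ or $q\le -q_0$ in $D$.
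\end{itemize}
Put $X=E$ and $q=0$ for an obstacle, and $X=\R^m$ for a medium. A \emph{source} is a real function $S\in L^2(X)$ with bounded support, independent of the wavenumber $k>0$. The radiated field solves
\begin{equation}\label{eq:model}
\Delta u+k^2(1+q)u=S\quad\text{in } X,\qquad
\lim_{r\to\infty}r^{\frac{m-1}{2}}(\partial_r u-\ii ku)=0,\quad r=|x|,
\end{equation}
together with the boundary condition, if there is one. Its far-field pattern is defined on the unit sphere $\Omega$ by
\[
u(x,k)=\frac{\ee^{\ii kr}}{r^{\frac{m-1}{2}}}\left\{u_\infty(\hat x,k)+\cO(r^{-1})\right\},\qquad \hat x=x/r .
\]

\begin{problem}\label{pro:main}
Let $\Gamma\subset\Omega$ be a nonempty open set and $\mathbb K\subset(0,\infty)$ a nonempty open interval. Determine $u_\infty$, the scatterer and the source from the data $\{|u_\infty(\hat x,k)|:\hat x\in\Gamma,\ k\in\mathbb K\}$.
\end{problem}

Translating the scatterer and the source by $a$ multiplies $u_\infty$ by $\ee^{-\ii k\hat x\cdot a}$. Hence neither a common translation nor the sign of $S$ can be detected.

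\begin{definition}[Admissible pairs]
A pair consisting of a scatterer and a source is admissible if $D\neq\emptyset$, the support $K\subset\R^m$ of $S|_E$ is nonempty, and $\overline D$ lies in the unbounded component of $\R^m\setminus K$.
\end{definition}

For instance, a nonzero source in a closed rectangle, as in \cite{ZGSW20}, forms an admissible pair with every nonempty scatterer at positive distance from the rectangle. For a medium, the source may have an arbitrary additional part inside $D$. From now on an index $j=1,2$ refers to two pairs with
\begin{equation}\label{eq:data}
|u_{1,\infty}(\hat x,k)|=|u_{2,\infty}(\hat x,k)|,\qquad \hat x\in\Gamma,\ k\in\mathbb K .
\end{equation}

\begin{theorem}\label{thm:main}
Let $m=2$. Suppose that the first pair is admissible, the second is arbitrary, and \eqref{eq:data} holds. Then there are $a\in\R^2$ and a fixed sign such that
\[
u_{2,\infty}(\hat x,k)=\pm\ee^{-\ii k\hat x\cdot a}u_{1,\infty}(\hat x,k),\qquad \hat x\in\Omega,\ k>0,
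\]
and
\[
D_2=D_1+a,\qquad S_2=\pm S_1(\cdot-a)\quad\text{in } E_2 .
\]
The two scatterers have the same type. If they are media with constant contrasts, the constants agree. If the two scatterers are known to be identical, then $a=0$ and $S_2=\pm S_1$ everywhere.
\end{theorem}

For $m=3$ we call $\int_X Sh\dd x$ the \emph{monopole moment} of $S$. Here $h=1$ for a medium. For a sound-soft obstacle, $h$ is the harmonic function in $E$ that vanishes on $\partial D$ and tends to $1$ at infinity. Since $h>0$, every nonzero source of one sign has nonzero monopole moment.

\begin{theorem}\label{thm:3d}
Let $m=3$. Suppose that both pairs have the same nonempty scatterer, which is sound-soft or penetrable, and that $S_1$ has nonzero monopole moment. Then \eqref{eq:data} implies $S_2=\pm S_1$.
\end{theorem}

We shall use the following standard facts \cite{CK19}, \cite[Theorem 1.1]{SZ91}. The operator $\mathcal L=-(1+q)^{-1}\Delta$ is self-adjoint and nonnegative in $L^2(X,(1+q)\mathrm dx)$, and it has no eigenvalues. The function $u(\cdot,\kappa)=-(\mathcal L-\kappa^2)^{-1}(S/(1+q))$, $0<\arg\kappa<\pi$, with values in $H^2$ on bounded parts of $X$, continues meromorphically to $\C$ if $m=3$, and to the Riemann surface $\Lambda$ of the logarithm if $m=2$. The continuation still satisfies the differential equation and the boundary condition. It is regular at every $k>0$, where it equals the solution of \eqref{eq:model}. As $S$ is real,
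\begin{equation}\label{eq:real}
u(\cdot,\ee^{\ii\pi}k)=\overline{u(\cdot,k)},\qquad k>0 .
\end{equation}

\begin{lemma}\label{lem:source}
If $D_1=D_2$ and $u_{1,\infty}=u_{2,\infty}$ for all $k>0$, then $S_1=S_2$ in $E$. If the scatterers are identical, then $S_1=S_2$ in $X$.
\end{lemma}

\begin{proof}
By Rellich's lemma, $u_1=u_2$ for large $|x|$. The functions $\Im u_j$ solve the homogeneous equations. By unique continuation they agree in $E$, and in $X$ if the scatterers are identical. The claim follows from Stone's formula
\[
\int_X S\varphi\dd x=-\frac2\pi\int_0^\infty k\int_X \Im u(x,k)\,\varphi(x)(1+q(x))\dd x\dd k,\qquad\varphi\in C_c^\infty(X).\qedhere
\]
\end{proof}

\section{The phase factor and the far-field operator}\label{sec:factor}

In sections \ref{sec:factor}--\ref{sec:2d} we take $m=2$ and $\hat x=(\cos\theta,\sin\theta)$. Constants may depend on $k$. We give $L^2(\Omega)$ the inner product $\langle f,g\rangle=\frac1{2\pi}\int_0^{2\pi}f\bar g\dd\theta$. For $g=\sum_l g_l\ee^{\ii l\theta}$ we set
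\begin{align*}
v[g](x)&=\frac1{2\pi}\int_\Omega\ee^{\ii kx\cdot d}g(d)\dd s(d)=\sum_l\ii^lg_lJ_l(kr)\ee^{\ii l\theta},\\
w[g](x)&=\sum_l\ii^lg_lH_l(kr)\ee^{\ii l\theta},\qquad H_l=H_l^{(1)} .
\end{align*}
The second notation is used only if the series converges for large $r$. Then $w[g]$ is the radiating solution of $\Delta w+k^2w=0$ with far-field pattern $\sqrt{2/(\pi k)}\,\ee^{-\ii\pi/4}g$, and the same symbol denotes its continuation to $E$ when this exists. Both $v[\cdot]$ and $w[\cdot]$ turn multiplication by $\ii k\hat x$ into $\nabla$.

Define $F=F(\cdot,k)$ by $u=w[F]$ for large $r$. Define $T$ by requiring that $w[Tg]$ be the scattered field for the incident field $v[g]$. Thus $T$ is a multiple of the far-field operator. It is compact, and $I+2T$ is unitary by conservation of energy \cite{CK19}. Hence $T$ is normal, $\|Tg\|^2=-\Re\langle Tg,g\rangle$, and every eigenvalue $t\ne0$ satisfies $\Re(1/t)=-1$. Let $\Pi_t$ be the orthogonal projection onto $\ker(T-t)$.

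Put $s=1$ for an obstacle and $s=2$ for a medium. Let $E_R=\{x\in E:|x|<R\}$, where $R$ is any radius with $\overline D\subset\{|x|<R\}$. The estimates below are familiar from the factorization method \cite{KG08}; we include the short proof.

\begin{lemma}\label{lem:bounds}
Let $D\ne\emptyset$. If $w[f]$ continues to $E$ and belongs to $H^s(E_R)$, then
\begin{equation}\label{eq:pair}
|\langle f,g\rangle|\le C\|w[f]\|_{H^s(E_R)}\|v[g]\|_{H^{2-s}(D)} .
\end{equation}
Moreover, there is $k_0>0$ such that for $0<k<k_0$ the operator $T$ is injective, and $Tg=tg$, $\|g\|=1$ imply
\begin{equation}\label{eq:eig}
\|v[g]\|_{H^{2-s}(D)}\le C|t|^{1/2},\qquad \|w[g]\|_{H^s(E_R)}\le C|t|^{-1/2}.
\end{equation}
\end{lemma}

\begin{proof}
Write $v=v[g]$ and $w=w[f]$. Green's formula and the Wronskian of $J_l$ and $H_l$ give
\begin{equation}\label{eq:green}
4\ii\langle f,g\rangle=\int_{\partial D}(\bar v\,\partial_\nu w-w\,\partial_\nu\bar v)\dd s .
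\end{equation}
For $s=1$, \eqref{eq:pair} follows from the trace theorems for $H^1$ solutions. For $s=2$, extend $w$ boundedly to an $H^2$ function $\tilde w$ across $\partial D$. The integral then equals $\int_D\bar v(\Delta+k^2)\tilde w\dd x$, which gives \eqref{eq:pair}.

Now take $f=Tg$. Well-posedness of the direct problem gives $\|w\|_{H^s(E_R)}\le C\|v\|_{H^{2-s}(D)}$. So the remaining claims follow once we show
\begin{equation}\label{eq:coer}
\|v\|_{H^{2-s}(D)}^2\le C|\langle Tg,g\rangle| .
\end{equation}
For a medium, the Lippmann--Schwinger equation gives, for small $k$,
\begin{equation}\label{eq:born}
\langle Tg,g\rangle=\frac{\ii k^2}4\int_Dq(v+w)\bar v\dd x,\qquad \|w\|_{L^2(D)}\le C_0k^2|\log k|\,\|v\|_{L^2(D)},
\end{equation}
with $C_0$ independent of $k$. This proves \eqref{eq:coer}.

For an obstacle, let $k^2$ lie below the first positive interior eigenvalue for its boundary condition. Inserting that condition in \eqref{eq:green} gives
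\[
4|\Im\langle Tg,g\rangle|=\Big|\int_D(|\nabla v|^2-k^2|v|^2)+\int_{E_R}(|\nabla w|^2-k^2|w|^2)-\Re\int_{r=R}\bar w\,\partial_rw\Big| .
\]
Suppose that $\|v\|_{H^1(D)}=1$ and $\langle Tg,g\rangle\to0$ along a sequence. Then $Tg\to0$, so $w\to0$ weakly in $H^1(E_R)$ and smoothly near $r=R$. Every weak limit of $v$ solves the homogeneous interior problem, so $v\to0$ weakly. By compact embedding, the last identity now forces $\|v\|_{H^1(D)}\to0$, a contradiction.
\end{proof}

Admissibility is used only in the next lemma.

\begin{lemma}\label{lem:many}
For an admissible pair and all but countably many $k\in(0,k_0)$, we have $\Pi_tF\neq0$ for infinitely many $t$.
\end{lemma}

\begin{proof}
Suppose that only finitely many $\Pi_tF$ are nonzero. Since $T$ is normal and injective, $F$ lies in its range, so $w[F]$ continues to $E$. Let $u^0$ be the field radiated by $S|_E$ in free space, and let $Z$ be the unbounded component of $\R^2\setminus K$. The homogeneous Helmholtz equation is satisfied by $u^0$ in $Z$ and by $w[F]-(u-u^0)$ in $E$, and these functions agree for large $r$. The sets $Z$ and $E$ are connected and cover $\R^2$, so $Z\cap E$ is connected by the Mayer--Vietoris sequence. The two functions therefore define an entire radiating solution, which must vanish. Thus the Fourier transform of $S|_E$ vanishes on the circle of radius $k$. This transform is entire and nonzero, so there are at most countably many such $k$.
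\end{proof}

\begin{theorem}\label{thm:factor}
Under the assumptions of Theorem \ref{thm:main}, for all but countably many $k>0$ the phase factor $\Theta=F_1(\cdot,k)/F_2(\cdot,k)$ satisfies
\begin{equation}\label{eq:sym}
|\Theta(\theta)|=1,\qquad\Theta(\theta+\pi)=\overline{\Theta(\theta)},
\end{equation}
and
\begin{equation}\label{eq:proj}
\Pi_{1,t}F_1=\Theta\,\Pi_{2,t}F_2\qquad\text{for all } t\ne0 .
\end{equation}
\end{theorem}

\begin{proof}
Consider first a single pair. Choose a real $\chi\in C_c^\infty(\R^2)$ equal to $1$ near $\overline D\cup\operatorname{supp}S$, and put $\sigma_\kappa=-[\Delta,\chi]u(\cdot,\kappa)$. The identity
\[
(1-\chi)u(\cdot,\kappa)=-\frac\ii4H_0(\kappa|\cdot|)*\sigma_\kappa
\]
holds for $\kappa=k>0$ and hence on $\Lambda$. It shows that $F$ extends to a function that is entire in $\theta$ and meromorphic in $\kappa\in\Lambda$, namely
\[
F(\theta,\kappa)=-\frac\ii4\int\ee^{-\ii\kappa\hat x\cdot y}\sigma_\kappa(y)\dd y .
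\]
By \eqref{eq:real}, for real $\theta$ and $k>0$,
\begin{equation}\label{eq:conj}
F(\theta,\ee^{\ii\pi}k)=-\overline{F(\theta,k)} .
\end{equation}

Exclude the countably many $k$ for which some $\ee^{\ii n\pi}k$, $n\in\mathbb Z$, is a pole, and put $F^{(n)}(\theta)=F(\theta+n\pi,\ee^{\ii n\pi}k)$. From $H_0(\ee^{\ii n\pi}z)=H_0(z)-2nJ_0(z)$ \cite[\S10.11]{NIST} we get
\[
u(\cdot,\ee^{\ii n\pi}k)-u(\cdot,k)=-2n\,v[F^{(n)}]+w[F^{(n)}-F]\quad\text{for large } r .
\]
The left side solves the homogeneous equation in $X$ and satisfies the boundary condition. It is therefore the total field for the incident field $-2n\,v[F^{(n)}]$, which means that
\begin{equation}\label{eq:sheet}
(I+2nT)F^{(n)}=F,\qquad n\in\mathbb Z .
\end{equation}

We return to the two pairs. By \eqref{eq:data}, \eqref{eq:conj} and analytic continuation,
\[
F_1(\theta,\kappa)F_1(\theta,\ee^{\ii\pi}\kappa)=F_2(\theta,\kappa)F_2(\theta,\ee^{\ii\pi}\kappa)\quad\text{on }\C\times\Lambda .
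\]
In particular $|F_1|=|F_2|$ for all real $\theta$ and $k>0$. Neither function vanishes identically, by Lemma \ref{lem:many}. The identity says that $\kappa\mapsto\ee^{\ii\pi}\kappa$ replaces $F_1/F_2$ by its reciprocal. Hence $F_1/F_2$ is invariant under $\kappa\mapsto\ee^{2\ii\pi}\kappa$.

Exclude also those $k$ for which $F_2(\cdot,k)=0$, and consider the $L^2(\Omega)$-valued function
\[
Y(\zeta)=(I+\zeta T_1)^{-1}F_1-\Theta\,(I+\zeta T_2)^{-1}F_2 .
\]
It is meromorphic in $\C$. Its poles are among the points $-1/t$, with $t$ a nonzero eigenvalue of $T_1$ or $T_2$, and these lie on the line $\Re\zeta=1$. By \eqref{eq:sheet} and the invariance just proved, $Y$ vanishes on $4\mathbb Z$. For $\Re\zeta\le0$ we have
\[
\frac1{|1+\zeta t|}=\Big|1-\frac{\zeta}{\zeta+1/t}\Big|\le1+|\zeta| ,
\]
so $Y(\zeta)/(1-\zeta)$ is bounded in the left half-plane. The zeros $-4,-8,\dots$ violate the Blaschke condition, and therefore $Y\equiv0$. The residue at $\zeta=-1/t$ gives \eqref{eq:proj}. Finally, $Y(2)=0$ reads $F_1^{(1)}=\Theta F_2^{(1)}$, and by \eqref{eq:conj} this is the second identity in \eqref{eq:sym}.
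\end{proof}

\section{Localization of the eigenfunctions}\label{sec:local}

In this section $k>0$ is fixed. Let $U\ne\emptyset$ be a smooth bounded open set with connected exterior. Its Green function $\cG$ with pole at infinity is harmonic outside $\overline U$, vanishes on $\partial U$, and satisfies
\begin{equation}\label{eq:cap}
\cG(x)=\log(r/c_U)+\cO(r^{-1}),
\end{equation}
where $c_U$ is the logarithmic capacity \cite{Ran95}. We call $U$ \emph{centred} if the remainder is $\cO(r^{-2})$. This can always be achieved by a translation, which moves the barycentre of the equilibrium measure to the origin.

The function $\cG$ is smooth up to $\partial U$, where $\partial_\nu\cG>0$. We extend it smoothly to $\R^2$ with $\cG<0$ in $U$. Then $\Delta\cG$ vanishes to infinite order on $\partial U$, and $|\cG|\asymp\dist(\cdot,\partial U)$ near $\partial U$. Here $\asymp$ means that the ratio lies between two positive constants. We first derive a Carleman estimate on discs of growing radius.

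\begin{lemma}\label{lem:carleman}
There is $M>0$ with the following property. For all large $N$ and all real $\tau$ with $N/4\le|\tau|\le3N$, the weight
\[
\Psi=\tau\cG+M\big(r^2/N+\log(1+r^2)\big)
\]
satisfies $\|\ee^\Psi f\|_{L^2}\le\|\ee^\Psi(\Delta+k^2)f\|_{L^2}$ for every smooth $f$ with compact support in $\{\cG>-3/N,\ r<5\sqrt N\}$.
\end{lemma}

\begin{proof}
We may assume that $f$ is real. Put $b=4M(N^{-1}+(1+r^2)^{-2})$, so that $|\nabla b|\le2b$. On the given set $\tau\Delta\cG=\cO(N^{-2})$. Hence $\Delta\Psi=b+\tau\Delta\cG\ge b/2$ for large $N$. With $\partial=(\partial_1-\ii\partial_2)/2$, integration by parts gives the classical identity
\[
\|(\bar\partial-\bar\partial\Psi)\psi\|^2=\|(\partial+\partial\Psi)\psi\|^2+\frac12\int\Delta\Psi\,|\psi|^2 .
\]
We apply it to $\psi=\ee^\Psi\partial f$, put $y=\ee^\Psi f$, and integrate by parts again:
\[
\|\ee^\Psi\Delta f\|^2\ge\int b\,|\nabla y-y\nabla\Psi|^2\ge\int\big(b|\nabla\Psi|^2+\operatorname{div}(b\nabla\Psi)\big)y^2\ge\int Vy^2,
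\]
where $V=b\,(|\nabla\Psi|^2-2|\nabla\Psi|+b/2)$.

Fix $R$ such that $|\nabla\cG|\ge1/(2r)$ for $r\ge R$. For $r\le R$ we have $V\ge b(b/2-1)$ and $b\ge4M(1+R^2)^{-2}$. For $R\le r<5\sqrt N$ and large $N$,
\[
|\nabla\Psi|\ge(N/8-52M)/r\ge\sqrt N/50,\qquad\text{so}\qquad V\ge M/1250 .
\]
Thus $M$ can be fixed so that $V\ge(1+k^2)^2$ for all large $N$. The triangle inequality finishes the proof.
\end{proof}

\begin{theorem}\label{thm:local}
Let $D\subset D'$ be nonempty smooth bounded open sets with connected exteriors. Let $\|h^n\|=1$ and $0<\epsilon_n\to0$. Suppose that $w[h^n]$ continues to the exterior $E$ of $D$ and that, for some $p$ and every large $R$,
\begin{equation}\label{eq:hyp}
\begin{aligned}
|v[h^n]|&\le C\epsilon_n\dist(\cdot,\partial D')^{-p}&&\text{in } D',\\
|w[h^n]|&\le C_R\,\epsilon_n^{-1}\dist(\cdot,\partial D)^{-p}&&\text{in } E_R .
\end{aligned}
\end{equation}
Then $D'=D$. If $D$ is centred, there are a number $W$ and integers $l_n\to\infty$ such that
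\begin{equation}\label{eq:window}
\sum_{||l|-l_n|>W}|h^n_l|^2\to0 .
\end{equation}
\end{theorem}

\begin{proof}
We take $n$ large, drop it from the notation, and write $v=v[h]$, $w=w[h]$. All constants are independent of $n$. Define the integer $N$ by $N!\le1/\epsilon<(N+1)!$, so that $\epsilon=N^{-N}\ee^{\cO(N)}$. Put
\[
\rho=\sqrt N,\qquad\beta_l(r)=\frac{(kr/2)^{|l|}}{|l|!},\qquad\mathcal I=\{l: N/2\le|l|\le2N\}.
\]

\emph{Step 1: rough bounds for the coefficients.} We use $|J_l(kr)|\le\beta_l(r)$, the bound $|J_l(kr)|\ge\beta_l(r)/2$ for $kr\le1$, and $|H_l(kr)|\ge c^{|l|+1}|l|!$ for fixed $r$. Expand $v$ about a point of $D$. The coefficients are at most $1$ in modulus. By \eqref{eq:hyp} on a small circle, they are also at most $\epsilon C^{|l|+1}|l|!$. Using the first bound for $|l|>N$ and the second for $|l|\le N$, we find $|v|\le\epsilon C^N$ for $r\le1$. Taking Fourier coefficients of $v$ and $w$ on fixed circles about the origin now gives
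\begin{equation}\label{eq:coef}
|h_l|\le\min\big\{1,\ \epsilon\,C^{N+|l|}|l|!,\ \epsilon^{-1}C^{|l|+1}/|l|!\big\}.
\end{equation}
In particular $\sum_{l\notin\mathcal I}|h_l|^2\to0$.

\emph{Step 2: circles with $\rho\le r\le4\rho$.} Define
\[
A_\pm(r)=\Big(\sum_{l\in\mathcal I}|h_l|^2\beta_l(r)^{\pm2}\Big)^{1/2}.
\]
The Cauchy--Schwarz inequality gives $A_+A_-\ge1/2$. On $\mathcal I$ the numbers $\beta_l(r)$ decrease with $|l|$. Treating $|l|\le N$ and $|l|>N$ separately in \eqref{eq:coef}, we get $A_\pm\le N^{\mp N/2}\ee^{\cO(N)}$. Together these bounds give
\[
A_\pm(r)=N^{\mp N/2}\ee^{\cO(N)} .
\]

For $|l|\ge N/3$ the ratio $(kr)^2/|l|$ is bounded. The series for $J_l$ and $Y_l$ \cite[\S\S10.2, 10.8]{NIST} then give, uniformly,
\[
|J_l(kr)|\asymp\beta_l(r),\qquad|H_l(kr)|\asymp\frac1{|l|\beta_l(r)} .
\]
Also $|H_l(kr)|$ increases with $|l|$, by Nicholson's integral \cite[\S10.9]{NIST}. Derivatives are estimated by the recurrence $2Z_l'=Z_{l-1}-Z_{l+1}$, $Z=J,H$. Combining these facts with \eqref{eq:coef}, we see that the terms with $l\notin\mathcal I$ contribute at most $N^{-3N/4}\ee^{\cO(N)}$ to $v$ and $\partial_rv$, and at most $N^{N/4}\ee^{\cO(N)}$ to $w$ and $\partial_rw$. They are therefore negligible. If $\|\cdot\|_r$ is the quadratic mean over the circle of radius $r$, then
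\begin{equation}\label{eq:means}
\begin{aligned}
\|v\|_r&\asymp A_+(r),&\quad\|\partial_rv\|_r&\le C\rho\|v\|_r,\\
\|w\|_r&\asymp A_-(r)/N,&\quad\|\partial_rw\|_r&\le C\rho\|w\|_r .
\end{aligned}
\end{equation}

The number $\pm rA_\pm'/A_\pm$ is the mean of $|l|$ over $\mathcal I$ with weights $|h_l|^2\beta_l^{\pm2}$. The mean with the upper sign increases with $r$, and the other one decreases. The former does not exceed the latter, because $\beta_l$ decreases with $|l|$. Let $\tau_0\in[N/2,2N]$ be the value of the former at $r=4\rho$. Then both $r^{-\tau_0}A_+(r)$ and $r^{\tau_0}A_-(r)$ are nonincreasing on $[\rho,4\rho]$.

\emph{Step 3: propagation from the boundary.} We treat two cases at once:
\[
\begin{array}{lllll}
\text{(a)}& y=v/\epsilon,& U=D',&\tau_1=-\tau_0,&\mu(r)=r^{-\tau_0}A_+(r)/\epsilon;\\[1mm]
\text{(b)}& y=\epsilon w,& U=D,&\tau_1=\tau_0,&\mu(r)=\epsilon\,r^{\tau_0}A_-(r)/N .
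\end{array}
\]
In both cases $\mu$ is nonincreasing and $r^{\tau_1}\|y\|_r\asymp\mu(r)$. Let $\lambda=\rho$; if $U$ is centred, we may take $\lambda=1$ instead. We claim that
\begin{equation}\label{eq:bw}
\mu(2\rho)\le N^{C\lambda}c_U^{\tau_1} .
\end{equation}

Apply Lemma \ref{lem:carleman} with $\tau=\tau_1-L\lambda$, where $L\ge2M$ is a constant to be chosen, to the function
\[
f=\chi_0(N\cG)\,\chi_1(r/\rho)\,y .
\]
Here $\chi_1$ falls smoothly from $1$ to $0$ on $[3,4]$. The function $\chi_0$ rises smoothly from $0$ to $1$, on $[-2,-1]$ in case (a) and on $[1,2]$ in case (b). Thus $(\Delta+k^2)f$ is supported in a layer near $\partial U$ and in the annulus $3\rho\le r\le4\rho$.

In the layer, $\dist(\cdot,\partial U)\asymp1/N$ and $\Psi=\cO(1)$. By \eqref{eq:hyp} and interior gradient estimates, its contribution is at most $N^C$. In the annulus, \eqref{eq:means} gives $\|(\Delta+k^2)f\|_r\le C\|y\|_r$. For $\rho\le r\le4\rho$, \eqref{eq:cap} and $|\tau|\le3N$ give
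\[
\ee^{\Psi}=c_U^{-\tau}\,r^{\tau_1+2M-L\lambda}\,\ee^{\cO(\lambda)},
\]
with a constant independent of $L$. We keep only the region $\rho\le r\le2\rho$ on the left side of the Carleman estimate, and use that $\mu$ is nonincreasing. This yields
\[
\ee^{-C_1\lambda}(2\rho)^{2M-L\lambda}\mu(2\rho)\le\ee^{C_1\lambda}(3\rho)^{2M-L\lambda}\mu(2\rho)+N^Cc_U^{\tau},
\]
where $C_1$ does not depend on $L$. Choose $L$ so that $\ee^{2C_1\lambda}(2/3)^{L\lambda-2M}\le1/2$ for all $\lambda\ge1$. The first term on the right is then absorbed, and \eqref{eq:bw} follows.

\emph{Step 4: conclusion.} Multiplying the two cases of \eqref{eq:bw} gives
\begin{equation}\label{eq:product}
\frac12\le A_+(2\rho)A_-(2\rho)\le N^{C\lambda}\Big(\frac{c_D}{c_{D'}}\Big)^{\tau_0}.
\end{equation}
If $D'\ne D$, the strong maximum principle, applied to the difference of the two Green functions, gives $c_D<c_{D'}$. Since $\tau_0\ge N/2$, this contradicts \eqref{eq:product} with $\lambda=\sqrt N$. Hence $D'=D$.

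If $D$ is centred, we take $\lambda=1$ and obtain $A_+(2\rho)A_-(2\rho)\le N^C$. Choose $l'\in\mathcal I$ with $|h_{l'}|\ge1/N$, and put $l_n=|l'|$. For $l\in\mathcal I$ and $r=2\rho$,
\[
|h_l||h_{l'}|\max\{\beta_l/\beta_{l'},\ \beta_{l'}/\beta_l\}\le A_+A_- .
\]
Moreover $\beta_{l+1}/\beta_l\le2k/\sqrt N$ for $l\ge N/2$. Therefore $|h_l|\le N^{C}(2k/\sqrt N)^{||l|-l_n|}$ on $\mathcal I$. Together with Step 1 this proves \eqref{eq:window} for a large fixed $W$.
\end{proof}

\section{Uniqueness in two dimensions}\label{sec:2d}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Lemma \ref{lem:many} and \eqref{eq:proj} show that $T_2\ne0$ for some $k$, so $D_2\ne\emptyset$. We translate each pair so that $D_1$ and $D_2$ are centred. This preserves \eqref{eq:data}, and it remains to prove the assertions with $a=0$.

Fix a small $k$ for which Lemma \ref{lem:bounds} applies to both scatterers and the conclusions of Lemma \ref{lem:many} and Theorem \ref{thm:factor} hold. Normalizing the projections in \eqref{eq:proj}, we obtain nonzero $t_n\to0$ and unit vectors $g_1^n$, $g_2^n$ with
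\[
T_jg_j^n=t_ng_j^n,\qquad g_1^n=\Theta g_2^n .
\]
Put $\epsilon_n=|t_n|^{1/2}$. Multiplication by $z=\ee^{\ii\theta}$ corresponds to the operator $(\partial_1+\ii\partial_2)/(\ii k)$. So \eqref{eq:eig} and interior estimates give the following property.
\begin{itemize}
\item[$(*)$] For every polynomial $P(z)$, the sequence $Pg_j^n$ satisfies \eqref{eq:hyp} with $D=D'=D_j$ and some $p$.
\end{itemize}

\emph{Step 1: $\Theta$ is rational.} By $(*)$, both sequences $g_j^n$ satisfy \eqref{eq:window}. We may use the same $W$ for both, and we let $l_n$ be the integers belonging to $g_2^n$. Along a subsequence, and for one choice of sign, $z^{\mp l_n}g_2^n$ converges weakly to a nonzero trigonometric polynomial $\phi$. Then $z^{\mp l_n}g_1^n$ converges weakly to $\Theta\phi$. Up to an error tending to zero in norm, each term of this sequence has at most $4W+2$ nonzero Fourier coefficients, so the same is true of the limit. Hence
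\[
\Theta=P/Q
\]
with coprime polynomials $P$, $Q$ in $z$. Since $|\Theta|=1$, neither vanishes on $|z|=1$.

\emph{Step 2: $D_1=D_2$.} The norms of $Qg_1^n=Pg_2^n$ lie between two positive constants. Let $h^n$ be these vectors after normalization. By $(*)$ they satisfy \eqref{eq:hyp} for $D_1$ and also for $D_2$. If $D_2\not\subset\overline D_1$, let $D'$ be the union of $D_1$ and a disc whose closure lies in $D_2\setminus\overline D_1$. Then \eqref{eq:hyp} holds with $D=D_1$ and $D'\ne D$, contrary to Theorem \ref{thm:local}. By symmetry, $D_1=D_2$. We write $D$ for this set and $E$ for its exterior.

\emph{Step 3: $\Theta=\pm1$.} The identities \eqref{eq:sym} extend to
\begin{equation}\label{eq:sym2}
\Theta(z)\,\overline{\Theta(1/\bar z)}=1,\qquad\Theta(-z)=\overline{\Theta(1/\bar z)} .
\end{equation}
Suppose that $\Theta$ has a zero $z_0\ne0$. After a rotation, $z_0=\ii\xi$ with $\xi>0$ and $\xi\ne1$. By \eqref{eq:sym2}, the distinct point $-1/\bar z_0=1/z_0$ is also a zero. Put $\gamma=k(\xi-1/\xi)/2\ne0$ and
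\[
\ell=\gamma+\ii k\cos\theta=\frac{\ii k}{2z}(z-z_0)(z-1/z_0),\qquad f^n=g_1^n/\ell .
\]
Then $P/\ell$ is a polynomial, $\|f^n\|\le1/|\gamma|$, and
\begin{equation}\label{eq:lower}
|\Re\langle f^n,g_1^n\rangle|=\frac1{2\pi}\int_0^{2\pi}\frac{|\gamma|\,|g_1^n|^2}{\gamma^2+k^2\cos^2\theta}\dd\theta\ge\frac{|\gamma|}{\gamma^2+k^2} .
\end{equation}
We shall show that, on the contrary, $\langle f^n,g_1^n\rangle\to0$.

Choose polynomials with $P_1P+Q_1Q=1$. Since $Qg_1^n=Pg_2^n$, we have
\[
f^n=(P/\ell)(P_1g_1^n+Q_1g_2^n).
\]
By $(*)$ and Step 2, the functions $y_n=\epsilon_nw[f^n]$ continue to $E$. They are bounded, with all derivatives, on compact subsets of $E$. Let $s$ be the index of the first scatterer. By \eqref{eq:eig}, the functions
\[
\omega_n=(\partial_1+\gamma)y_n=\epsilon_nw[g_1^n]
\]
are bounded in $H^s(E_R)$. Put $\eta=\sqrt{\gamma^2+k^2}$ and $e_\pm=\ee^{\gamma x_1\mp\ii\eta x_2}$. The Helmholtz equation gives
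\[
\nabla\big(e_\pm(\partial_2\pm\ii\eta)y_n\big)=e_\pm\big((\partial_2\pm\ii\eta)\omega_n,\ (\gamma-\partial_1)\omega_n\big).
\]
By Poincar\'e's inequality on the smooth connected set $E_R$, and the bounds on compact subsets, both $(\partial_2\pm\ii\eta)y_n$ are bounded in $H^s(E_R)$. Hence so are $y_n$, $\partial_2y_n$ and $\partial_1y_n=\omega_n-\gamma y_n$. Thus $y_n$ is bounded in $H^{s+1}(E_R)$ and precompact in $H^s(E_R)$.

On circles enclosing $\overline D$, the Fourier coefficients $\epsilon_n\ii^lf_l^nH_l(kr)$ of $y_n$ tend to zero. Every limit point of $y_n$ therefore vanishes near $r=R$, and by analyticity in all of $E_R$. So $y_n\to0$ in $H^s(E_R)$. Now \eqref{eq:pair} and \eqref{eq:eig} give
\[
|\langle f^n,g_1^n\rangle|\le C\|y_n\|_{H^s(E_R)}\,\epsilon_n^{-1}\|v[g_1^n]\|_{H^{2-s}(D)}\to0,
\]
which contradicts \eqref{eq:lower}.

Thus $\Theta$ has no zeros in $\C\setminus\{0\}$, and by \eqref{eq:sym2} it has no poles there. It is a monomial, and \eqref{eq:sym} leaves only $\Theta=\pm1$.

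\emph{Step 4: conclusion.} One of the two signs occurs for uncountably many $k$. By analyticity, $F_2=\pm F_1$ for all $k>0$ with that sign. Lemma \ref{lem:source} gives $S_2=\pm S_1$ in $E$.

For each $k$ as above, $T_1$ and $T_2$ have a common eigenpair $(t,g)$. So the total field $v[g]+t\,w[g]$ in $E$ is the same for both scatterers. If their types were different, its Cauchy data on $\partial D$ would vanish. This is clear for two obstacles. For an obstacle and a medium it holds because, for small $k>0$, the equation $\Delta y+k^2(1+q)y=0$ in $D$ has no nonzero solution with zero Dirichlet or zero Neumann data. The total field would then vanish in $E$, making $v[g]$ an entire radiating solution. This is impossible since $g\ne0$.

If both contrasts are constant, we apply \eqref{eq:born} to the common eigenpair and find $|q_1-q_2|\le C_2k^2|\log k|$, with $C_2$ independent of $k$. Letting $k\to0$ gives $q_1=q_2$. Finally, if the original scatterers are identical, then $D_1=D_1+a$ forces $a=0$, and the second part of Lemma \ref{lem:source} applies.
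\end{proof}

\section{Uniqueness in three dimensions}\label{sec:3d}

In three dimensions there is no branch point at $k=0$. We use instead that, at low frequencies, the scatterer shifts the phase of a monopole at a lower order in $k$ than it affects an odd multipole.

\begin{proof}[Proof of Theorem \ref{thm:3d}]
Let $\Phi_k=\ee^{\ii kr}/(4\pi r)$ and $\Phi_k^c=\cos(kr)/(4\pi r)$. For small $|k|$ we can write $u=-\Phi_k*\sigma$ with $\sigma=S+\varphi$. For an obstacle, $\varphi$ is the density on $\partial D$ for which $\Phi_k*\sigma=0$ on $\partial D$. For a medium, $\varphi=k^2q\,(\Phi_k*\sigma)$. The function $F=-4\pi u_\infty$ is the Fourier transform of $\sigma$ at $k\hat x$, and
\[
\Phi_k*\sigma=\Phi_k^c*\sigma+\frac{\ii k}{4\pi}v[F],\qquad v[F](x)=\frac1{4\pi}\int_\Omega\ee^{\ii kx\cdot d}F(d)\dd s(d).
\]
Consequently
\[
\varphi=L_k\Big(\Phi_k^c*S+\frac{\ii k}{4\pi}v[F]\Big).
\]
For an obstacle, $L_k=-V_k^{-1}$ acts on boundary values, where $V_k$ is the single-layer operator with kernel $\Phi_k^c$; it is positive and invertible at $k=0$. For a medium, $L_k=k^2q(I-k^2V_kq)^{-1}$, where $V_k$ is convolution with $\Phi_k^c$ on $D$. In both cases $L_k$ is analytic and even in $k$ near $0$.

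Put $\zeta=-\ii k$. Taking Fourier transforms gives
\begin{equation}\label{eq:low}
F=G+\zeta^p\mathcal K_\zeta F .
\end{equation}
Here $G$ is the Fourier transform of $S+L_k(\Phi_k^c*S)$ at $k\hat x$. It is unchanged under $(\hat x,k)\mapsto(-\hat x,-k)$, so
\[
G=\sum_{n\ge0}\zeta^nG_n(\hat x),\qquad G_n(-\hat x)=(-1)^nG_n(\hat x).
\]
The constant $G_0$ is the monopole moment; for an obstacle this follows from $h=1-\Phi_0*(V_0^{-1}1)$. The operators $\mathcal K_\zeta$ on $C(\Omega)$ are analytic in $\zeta$, and $\mathcal K_0g$ is $c$ times the mean of $g$ over $\Omega$, where
\[
p=1,\ \ c=\frac1{4\pi}\int_{\partial D}V_0^{-1}1\dd s\qquad\text{or}\qquad p=3,\ \ c=\frac1{4\pi}\int_Dq\dd x
\]
for an obstacle or a medium, respectively. In both cases $p$ is odd and $c\ne0$.

Let $F^\pm$ and $G^\pm$ belong to the sources $S_1\pm S_2$. Changing the sign of $S_2$ if necessary, we may assume $G_0^+\ne0$. By \eqref{eq:data} and analyticity, $\Re(F^+\overline{F^-})=0$ for all $\hat x$ and all $k>0$. In view of \eqref{eq:real}, the quotient $F^-/F^+$ is an odd function of $\zeta$ near $0$.

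Suppose that $F^-\not\equiv0$. By \eqref{eq:low}, $F^-$ and $G^-$ have the same first nonzero term $\zeta^nG_n^-$, and $n$ must be odd. Then $G_n^-$ is odd in $\hat x$, so $\mathcal K_0G_n^-=0$. Now \eqref{eq:low} gives
\[
F^-=G^-+\cO(\zeta^{n+p+1}),\qquad F^+=G^+\big(1+c\zeta^p+\cO(\zeta^{p+1})\big),
\]
and hence
\[
\frac{F^-}{F^+}=\frac{G^-}{G^+}-c\,\frac{G_n^-}{G_0^+}\,\zeta^{n+p}+\cO(\zeta^{n+p+1}).
\]
Since $n+p$ is even, the coefficient of $\zeta^{n+p}$ on the left is zero, and the corresponding coefficient of $G^-/G^+$ is even in $\hat x$. As $G_n^-$ is odd, it must vanish, a contradiction. Thus $F^-\equiv0$, and Lemma \ref{lem:source} gives $S_1=S_2$.
\end{proof}

\section{Examples}\label{sec:examples}

The first two examples show that the scatterer must be present and that the source must be real. The third extends Theorem \ref{thm:main} to point sources.

\begin{example}
\rm Let $\phi\ge0$ be a nonzero smooth function supported in $|x|<1/4$, and let $e_1$, $e_2$ be coordinate vectors. The nonnegative sources
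\[
S_1=\phi*(\delta_0+2\delta_{e_1})*(\delta_0+3\delta_{e_2}),\qquad
S_2=\phi*(\delta_0+2\delta_{e_1})*(3\delta_0+\delta_{e_2})
\]
have the same Fourier modulus. They therefore satisfy \eqref{eq:data} in free space, although they are not related by a translation and a sign. By Theorems \ref{thm:main} and \ref{thm:3d}, any sound-soft or penetrable body placed outside $|x|\le2$, however small, makes their data different on every aperture and every band.
\end{example}

\begin{example}
\rm Take any scatterer and a real nonzero $\phi\in C_c^\infty(E)$, with radiated field $u_\phi$. The complex sources $(\Delta\pm\ii)\phi$ are not proportional. They radiate the fields $\phi+(\pm\ii-k^2)u_\phi$, whose far-field patterns have the same modulus. Hence no scatterer, known or not, yields uniqueness for all complex sources.
\end{example}

\begin{example}
\rm Let $m=2$, let $D_1\ne\emptyset$, and let each $S_j$ be a nonzero finite real combination of point sources in $E_j$. Convolve both with the same real radial mollifier $\phi$ of sufficiently small support. By the mean value property of the Helmholtz equation, both far-field patterns are multiplied by $\hat\phi(k)$. So \eqref{eq:data} is preserved, and the first mollified pair is admissible. Theorem \ref{thm:main} shows that the data of Problem \ref{pro:main} determine the shape and type of the scatterer together with the number, positions and strengths of the point sources, up to a common translation and a sign.
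\end{example}

\end{document}
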